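# Tight Limits on Pricing in the Internet of Things with a Flexible Advertisement Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Sarkar study an Internet of Things service provider (IoTSP) that earns advertisement revenue and depends on a wireless provider and a cloud provider, both of which charge by usage. Demand is linear, and the advertisement volume is fixed before the usage prices. In their push model, the service becomes free when the advertisement revenue per user reaches 5, in units of the highest price that a user will pay.

We determine how far this can be improved if the IoTSP announces a menu of advertisement volumes and prices, and picks from it when it sets its own price. Let resource usage vary by a factor of at most $\lambda$ over the menu. For every $\lambda$, we find the least revenue, over all advertisement markets and menus, that supports a given demand in a pure equilibrium of the push model. The threshold for a free service falls to about $3.285$ at $\lambda=1.1$ and to $1.24986\ldots$ for large $\lambda$, but no further. If cloud usage is proportional to traffic and the service must be free in every pure equilibrium with positive demand, the limit is $25/12$. In each market with proportional usage and concave advertisement revenue, one explicit family of menus is optimal for demand. Menus do not help in the pull model. The IoTSP's preference for pull over push persists in all markets and pure equilibria if and only if $\lambda\le\sqrt{e/2}$.

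## I. Introduction

### A. Motivation

Advertisements pay for an Internet of Things (IoT) service, and they also consume bandwidth and computing resources. Ghosh and Sarkar [1] model both effects. In their model, however, the advertisement volume is settled first. A price per byte is then equivalent to a fee per user, and the resources consumed by advertisements have no effect on equilibrium demand or payoffs.

A provider can instead keep the right to show fewer advertisements when resources become expensive. Its suppliers then lose more business by raising their prices. We ask how much this can improve the outcomes of [1].

### B. Different Entities and Modes of Interaction

The entities are end-users, advertisers, an IoTSP, a wireless service provider (WSP) and a cloud service provider (CSP). We call the last two the *suppliers*. In the *push* model both suppliers bill the IoTSP. In the *pull* model both bill the end-users. In the *hybrid* model the CSP bills the IoTSP and the WSP bills the end-users.

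### C. Technical Challenges and Objectives

With a flexible volume, a supplier's payoff can be discontinuous and far from concave. First order conditions do not identify the equilibria, and the equilibria need not be unique or symmetric. A lower bound must also cover every menu in every advertisement market. We address three questions:

- How little advertisement revenue can support a given demand, in some equilibrium or in all equilibria?
- Which menu is best in a given market?
- How much flexibility does it take to change the IoTSP's preferred model?

### D. Our Contributions

*1) Problem Formulation.* We keep the linear demand, the payoffs and the three interaction models of [1], and change only the advertisement stage. The IoTSP announces a menu, and selects an option from it together with its price to the end-users. The *flexibility* of the menu is the factor by which resource usage varies over it. Menus with one option have flexibility 1 and give the games of [1]. We consider pure equilibria with positive demand.

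*2) Results.* Let $r$ be the largest advertisement revenue per user that the market offers, and let the flexibility be at most $\lambda$. A bound is called tight if some market attains it or comes arbitrarily close. In the push model:

- We give a tight lower bound on the revenue needed for each demand level (Theorem 1). For a free service it is $5-8\sqrt{\lambda-1}+O(\lambda-1)$ near $\lambda=1$. Its minimum over $\lambda$ is $1.24986\ldots$
- For proportional usage, we give the tight bound when the demand must be reached in every equilibrium (Theorem 2). For a free service its minimum over $\lambda$ is $25/12$.
- The IoTSP's payoff is at most 1 in [1]. With menus and $r\ge1$, it is at most $1+(r-1)\ln\lambda/(2+\ln\lambda)$. This is tight for $r\ge5+2\ln\lambda$ (Theorem 3).
- Suppose that $0<r<5$, that revenue has a smooth interior maximum, and that cloud usage increases strictly with volume. Then some two-option menu has an equilibrium in which demand and all three providers' payoffs exceed those of [1] (Theorem 4).
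- For proportional usage and concave revenue, an explicit family of menus is optimal for demand in each market (Theorem 5).

In the pull model, no menu raises demand or any provider's payoff (Lemma 2). The pull model remains best for the IoTSP in all markets exactly when $\lambda\le\sqrt{e/2}\approx1.166$ (Theorem 6). The comparison with the hybrid model excludes coordination on zero demand in its subgames.

### E. Related Literature

The closest work is [1]. Altman et al. [2] study usage-based prices with a fixed advertisement revenue per unit of demand. Jullien and Bouvard [3] study how sharing network costs leads a content provider to moderate its traffic. Hinnosaar [4] characterizes pricing by networks of monopolists whose inputs are used in fixed proportions. In our setting the buyer of the inputs chooses how its usage will respond to their prices.

Contracting with a third party to influence a seller's price is an idea of Aghion and Bolton [5]. Our main construction makes each supplier indifferent over a range of prices. This device comes from Condorelli and Szentes [6] and Roesler and Szentes [7], where a buyer facing one seller chooses its value distribution or its information. Here there are two sellers, and the buyer can shape its demand only through a bounded change in usage with non-negative revenue. These constraints determine our bounds.

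With proportional usage, the suppliers play Cournot's game of complementary goods. Babaioff, Blumrosen and Nisan [8] study the existence and efficiency of its equilibria for a given demand curve. We select one of these equilibria with the multiplicative potential of Monderer and Shapley [9]. We know of no earlier bounds for the menu problem.

*The proofs are in the Appendix.*

## II. Players, Decision Variables and Parameters

We choose units in which the parameters $D_{max}$ and $d$ of [1] equal 1. If each end-user pays $P$ in total, the demand is $q=\max\{1-P,0\}$.

Let $\bar R(a)\ge0$ be the most that advertisers will pay per user, at a uniform price, for a volume $a\in[0,A_{max}]$. We assume that $\bar R$ is continuous, that $\bar R(0)=0$, and that the price $\bar R(a)/a$ is bounded and non-increasing. Put $r=\max\bar R$. This is the optimized quantity $ba_1$ of [1].

A volume $a$ requires traffic $x=\alpha+a$ and cloud resources $y=\beta+a_2(a)$ per user. Here $\alpha,\beta>0$, and $a_2\ge0$ is continuous and non-decreasing. These data form a *market*. The market is *proportional* if $y/x$ is constant. In that case we choose the cloud unit so that $y=x$, and call $x$ the *usage*.

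**Definition 1.** An *option* is a pair $(a,R)$ with $0\le R\le\bar R(a)$, that is, a volume sold at a price which enough advertisers accept. A *menu* is a non-empty compact set of options. Its *flexibility* is $\max\{x_{\max}/x_{\min},\,y_{\max}/y_{\min}\}$, with the extremes taken over the menu.

The menu is announced first. The suppliers choose unit prices $p_w,p_c\ge0$, and the IoTSP chooses an option and a price $p_I\ge0$. The order of these moves depends on the interaction model. The suppliers' payoffs are $U_w=p_wxq$ and $U_c=p_cyq$. An *equilibrium* of a menu is a pure subgame perfect equilibrium of the resulting game that has positive demand.

We use the following results of [1] for a single option with revenue $r$. In the push model,

$$q=\min\{(1+r)/6,\,1\},\qquad U_I=q^2,\qquad\text{and } U_w=U_c=2q^2\text{ if } r<5. \tag{1}$$

In the pull model,

$$q=\min\Big\{\frac{1+r}4,\frac13\Big\},\qquad U_w=U_c=q^2,\qquad U_I=V(r):=\begin{cases}(1+r)^2/16,& r\le1/3,\\ r/3,& r>1/3.\end{cases} \tag{2}$$

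## III. Push Model

### A. System Model

The suppliers set their prices simultaneously. The IoTSP observes them and selects an option and $p_I$. End-users pay only $p_I$, and

$$U_I=(p_I+R-p_wx-p_cy)\,q.$$

The service is free exactly when $q=1$.

### B. Results

We describe the IoTSP's response first. We then give the limits on demand and on the IoTSP's payoff.

*1) Response of the IoTSP.* Let $N=\max(R-p_wx-p_cy)$ over the menu.

**Lemma 1.** Every best response of the IoTSP gives demand $\psi$ and payoff $\Pi$, where

$$\psi=\min\Big\{1,\max\Big\{0,\frac{1+N}2\Big\}\Big\},\qquad \Pi=\begin{cases}\psi^2,&N\le1,\\ N,&N>1.\end{cases}$$

In particular, $\psi=\min\{1,\sqrt\Pi\}$. If $\psi>0$, the selected option attains $N$, and $1+N\ge2\psi$.

*2) Demand in some equilibrium.* Define

$$h(s)=\begin{cases}\sqrt s\,e^{(1-s)/(2s)},&0<s\le1,\\ 1,&s>1,\end{cases}\qquad F(s)=2\sqrt s+\frac{s}{h(s)}.$$

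On $(0,1]$, $h$ decreases from $\infty$ to 1 and $F$ increases from 0 to 3. For $q\in[1/6,1]$ and $\lambda\ge1$, put

$$\sigma(q,\lambda)=\min\{s\in(0,1]:\ h(s)\le\lambda,\ \ 2qF(s)\ge1\}.$$

**Definition 2.** Let $q,s\in(0,1]$ satisfy $2qF(s)\ge1$. The *canonical menu* $\mathcal C(q,s)$ has one option for each $z\in[s,1]$. Its usage, as a fraction of the largest usage in the menu, and its revenue are

$$\xi=z^{-1/2}e^{-(1-z)/(2s)},\qquad R=2q\Big(\sqrt z+\frac s{\sqrt z}+s\xi\Big)-1.$$

It is *feasible* in a proportional market if, for some choice of the largest usage, all these pairs are options of that market.

**Theorem 1.** Let $\lambda\ge1$ and $q\in[1/6,1]$.

(a) In any market, if a menu of flexibility at most $\lambda$ has an equilibrium with demand $q$, then

$$r\ \ge\ 2q\big(1+2\sigma(q,\lambda)\big)-1. \tag{3}$$

(b) There is a proportional market with equality in (3) in which $\mathcal C(q,\sigma(q,\lambda))$ is feasible, has flexibility at most $\lambda$, and has an equilibrium with demand $q$.

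At $\lambda=1$, (3) reads $r\ge6q-1$, in agreement with (1).

*3) Demand in every equilibrium.* A canonical menu may have other equilibria with lower demand. The next result gives the cost of excluding them. The function

$$g(k)=\frac{(1+3k)^2}{16\,k^{3/2}}$$

decreases from $\infty$ to 1 on $(0,1]$. Put

$$\kappa(q,\lambda)=\min\{k\in(0,1]:\ g(k)\le\lambda,\ \ 36q^2k\ge1\}.$$

**Theorem 2.** Let $\lambda\ge1$ and $q\in(1/6,1]$.

(a) In a proportional market, every menu has an equilibrium. If a menu has flexibility at most $\lambda$ and all its equilibria have demand at least $q$, then

$$r\ \ge\ 3q\big(1+\kappa(q,\lambda)\big)-1. \tag{4}$$

(b) For every $r$ that satisfies (4) strictly, some proportional market with this $r$ has a menu of flexibility at most $\lambda$ all of whose equilibria have demand $q$.

Without a limit on flexibility, (4) becomes $q\le\big(1+r+\sqrt{r^2+2r}\big)/6$. The square root is the gain over (1).

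**Corollary 1.** Consider menus of flexibility at most $\lambda$.

- The least $r$, over all markets, at which the service can be free in some equilibrium is $T(\lambda)=1+4\sigma(1,\lambda)$. As $\lambda\downarrow1$, $T(\lambda)=5-8\sqrt{\lambda-1}+O(\lambda-1)$. The minimum of $T$ is $1+4F^{-1}(1/2)=1.24986\ldots$
- The infimum of $r$, over proportional markets, at which the service can be free in every equilibrium is $T_{all}(\lambda)=2+3\kappa(1,\lambda)$. The minimum of $T_{all}$ is $25/12$.

A single firm owning all three providers would make the service free at $r=1$. No menu reaches that threshold.

**Remark 1.** An IoTSP that cannot commit keeps every option of the market. This set is itself a menu, so (3) and (4) apply to it. For $\lambda>1$ and $q>1/6$, both bounds remain tight for such an IoTSP.

*4) Payoff of the IoTSP.*

**Theorem 3.** In any market with $r\ge1$, every equilibrium of a menu of flexibility at most $\lambda$ satisfies

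$$U_I\le1+\frac{(r-1)\ln\lambda}{2+\ln\lambda}.$$

For every $r\ge5+2\ln\lambda$, equality holds for some proportional market, menu and equilibrium.

In [1], the suppliers capture all additional revenue once the service is free. With any $\lambda>1$, there are markets in which the IoTSP keeps a fixed fraction of it.

## IV. Pull Model

### A. System Model

All three providers move simultaneously. End-users pay $p_I+p_wx+p_cy$, and $U_I=(p_I+R)q$.

### B. Results

**Lemma 2.** If the IoTSP selects $(a,R)$ in a pull equilibrium, the demand and the payoffs are given by (2) with $R$ in place of $r$. Hence no menu improves any of them over the single option with revenue $r$.

## V. Hybrid Model

### A. System Model

The CSP moves first. The IoTSP and the WSP then move simultaneously. End-users pay $p_I+p_wx$, and $U_I=(p_I+R-p_cy)q$.

The two followers can always block trade by both quoting prohibitive prices. We exclude this by requiring positive demand after every $p_c$ at which some option has $1+R>p_cy$. The equilibrium in [1] meets this requirement.

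### B. Results

**Lemma 3.** In a second-stage equilibrium with demand $q>0$, we have $p_wx=q$ and $p_I=1-2q$. Thus $q\le1/2$ for every menu. If $q<1/2$, then $p_I+R-p_cy=q$.

## VI. Interaction between the IoTSP and Advertisers

The bounds of Section III are tight over all markets. We now fix a market and consider the choice of menu in the push model. The first result shows that the gain from flexibility does not require a special market.

**Theorem 4.** Suppose that $0<r<5$, that $a_2$ is strictly increasing, and that $\bar R$ has left derivative 0 at a maximizer $a^*$. For every $\lambda>1$, some two-option menu of flexibility at most $\lambda$ has an equilibrium in which

- the IoTSP selects $(a^*,r)$, and
- $q$, $U_I$, $U_w$ and $U_c$ are all strictly larger than in (1).

The advertisers buy the same volume at the same price as in [1], and they reach more users. The second option is never used on the equilibrium path.

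**Theorem 5.** Consider a proportional market with concave $\bar R$. Suppose that some menu has an equilibrium with demand $q>(1+r)/6$. Then some canonical menu $\mathcal C(q,s)$ is feasible in this market, has no larger flexibility, and has an equilibrium with demand $q$.

Maximizing equilibrium demand over all menus therefore reduces to choosing three numbers: $q$, $s$ and the largest usage.

## VII. Comparison among Different Models

In [1], the IoTSP prefers the pull model for every $r$, and demand is highest in the pull model when $r<1$. By Lemma 2, the IoTSP's best pull payoff is still $V(r)$ when menus are allowed.

**Theorem 6.**

(a) Let $\lambda\le\sqrt{e/2}$. In every market, every push or hybrid equilibrium of a menu of flexibility at most $\lambda$ has $U_I\le V(r)$. Hybrid equilibria are restricted as in Section V.

(b) Let $\lambda>\sqrt{e/2}$. In some proportional market with $r=1/3$, a menu of flexibility at most $\lambda$ has a push equilibrium in which both $U_I$ and $q$ exceed their values in every pull equilibrium of every menu.

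(c) If $\lambda>3\sqrt3/4\approx1.299$, the market and the menu in (b) can be chosen so that this holds in every push equilibrium.

## VIII. Numerical Results

The table gives the thresholds of Corollary 1, rounded to three decimals.

| $\lambda$ | 1 | 1.01 | 1.1 | 1.5 | 2 | 10 | unrestricted |
|---|---|---|---|---|---|---|---|
| $T(\lambda)$ | 5 | 4.298 | 3.285 | 2.397 | 2.083 | 1.524 | 1.250 |
| $T_{all}(\lambda)$ | 5 | 4.393 | 3.522 | 2.775 | 2.520 | 2.118 | 2.083 |

As an example, let the advertisers have linear demand, so that $\bar R(a)=ra(2-a)$ on $[0,2]$. Take $\alpha=\beta=1$, $a_2(a)=a$ and $0.1\le r\le3$. Consider $\mathcal C(q,1/2)$ with $q=(1+r)/4$ and largest usage 2.

Its revenues are non-negative because $F(1/2)>1.84$. At relative usage $\xi$, its revenue is at most $r-2q(1-\xi)$, because the largest option is optimal at the equilibrium prices. The market offers $r-4r(1-\xi)^2$. Since $1-\xi\le1-\sqrt{2/e}<1/6$ and $r\le3$, the menu is feasible.

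In the equilibrium constructed in the proof of Theorem 1, each provider earns $q^2$. Compared with (1), demand rises by 50%, the IoTSP's payoff by 125%, and each supplier's payoff by 12.5%. The service is free at $r=3$.

## IX. Future Work

We have not determined the exact limit on demand in the hybrid model, or the analogue of Theorem 2 without proportional usage. Mixed equilibria, non-linear demand and menus that the suppliers cannot observe also remain open.

## Appendix

### A. Proofs of Results in Section III

We prove Lemma 1 and two auxiliary lemmas, and then the theorems.

*Proof of Lemma 1.* Fix an option and put $m=R-p_wx-p_cy$. Choosing $p_I$ amounts to maximizing $q(1+m-q)$ over $q\in[0,1]$. The unique maximizer is $(1+m)/2$ truncated to $[0,1]$. The maximum is zero for $m\le-1$ and strictly increasing for $m\ge-1$. Maximizing over the menu gives the claims. ∎

Consider a push equilibrium with demand $q$ and selected quantities $x,y,R$. Both suppliers' prices are positive, since $\psi$ is continuous and a supplier at price zero would gain from a small increase. Define

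$$s_w=\frac{p_wx}{2q},\qquad s_c=\frac{p_cy}{2q}.$$

Then $U_w=2q^2s_w$ and $U_c=2q^2s_c$. Lemma 1 gives $U_I\ge q^2$ and

$$1+r\ \ge\ 1+R\ \ge\ 2q(1+s_w+s_c). \tag{5}$$

**Lemma 4.** Let $\Pi(t)$ be the IoTSP's payoff when the WSP deviates to the price $t$. The following statements hold, as do their counterparts with the suppliers exchanged.

(i) $\Pi(t)\ge U_I-U_w\ln(t/p_w)$ for $t\ge p_w$.

(ii) $x/x_{\min}\ge h(s_w)$.

(iii) $2\sqrt{s_w}+s_c/h(s_c)\ge1/(2q)$.

*Proof.* (i) Let $x(t)$ and $\psi(t)$ be the traffic and the demand after the deviation. The function $N(t)$ is convex and Lipschitz. Wherever it is differentiable, each maximizing option has traffic $-N'(t)$. Also, $\Pi$ is a continuously differentiable function of $N$ with derivative $\psi$. So $\Pi(t)$ is Lipschitz, and $\Pi'(t)=-x(t)\psi(t)$ almost everywhere. No deviation is profitable, so $x(t)\psi(t)\le U_w/t$. Integrating gives (i).

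(ii) We may assume that $s=s_w<1$. Take $t=p_we^{(1-s)/(2s)}$. By (i), $\Pi(t)\ge q^2-q^2(1-s)=q^2s$, so $\psi(t)\ge q\sqrt s$. Hence $p_wxq\ge t\,x_{\min}\,q\sqrt s$, which is (ii).

(iii) An option of least volume uses $x_{\min}$ and $y_{\min}$, and its revenue is non-negative. Put $L=1-p_cy_{\min}$. Then $\psi(t)\ge(L-tx_{\min})/2$. If $L>0$, the price $t=L/(2x_{\min})$ earns at least $L^2/8$. So in all cases $4q\sqrt{s_w}=\sqrt{8U_w}\ge L$. By (ii) for the CSP, $p_cy_{\min}\le2qs_c/h(s_c)$. These two inequalities give (iii). ∎

In a proportional market, $N$, $\psi$ and $\Pi$ depend only on $W=p_w+p_c$. Multiplying all usages by a constant and dividing the suppliers' prices by it does not change the game. When the selected usage $x(W)$ also depends only on $W$, we write $Q(W)=x(W)\psi(W)$. A supplier with price $t$ then earns $tQ(W)$.

**Lemma 5.** Let $0<W_0<W_1$. Let $n$ be convex and continuously differentiable on $[W_0,W_1]$, with $\xi:=-n'>0$ and $\xi(W_0)=1$. Put $R(W)=n(W)+W\xi(W)$, and suppose that $R(W_1)\ge0$.

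(a) For every $r\ge R(W_0)$, the usage and revenue pairs $(\xi(W),R(W))$ form a menu in some proportional market with this $r$. The menu has flexibility $1/\xi(W_1)$. Its function $N$ equals $n$ on $[W_0,W_1]$ and follows the end tangents outside this interval. Whenever demand is positive, the selected usage is $-N'(W)$.

(b) Suppose also that $R(W_1)>0$ and $\lambda>1/\xi(W_1)$. Then, in some proportional market with $r=R(W_0)$, the set of all options has flexibility at most $\lambda$ and gives the same $\psi$ and $Q$.

*Proof.* (a) The lines $W'\mapsto R(W)-W'\xi(W)$ are the tangents of $n$. This gives the form of $N$, and the differentiability of $N$ gives the selected usage. By convexity, $\xi$ and the intercept $R$ are non-increasing, so all revenues lie in $[0,r]$. For the market, take $\alpha=\beta=\xi(W_1)/2$, $a_2(a)=a$, $A_{max}=1-\alpha$ and $\bar R(a)=r\min\{1,a/\alpha\}$.

(b) Take $\alpha=\beta=\xi(W_1)-\delta$, $a_2(a)=a$ and $A_{max}=1-\alpha$. For $a\ge\delta$, let $\bar R(a)$ be the menu's revenue at usage $\alpha+a$, which equals $\min_{W\in[W_0,W_1]}\{n(W)+W(\alpha+a)\}$. On $[0,\delta]$, let $\bar R(a)=aR(W_1)/\delta$.

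For small $\delta>0$, we have $1/\alpha\le\lambda$, and the slope $R(W_1)/\delta$ exceeds both $W_1$ and $(1+r)/\alpha$. Thus $\bar R$ is concave. A volume below $\delta$ can attain $N$ only when $W>(1+r)/\alpha$, and there the demand is zero under both menus. ∎

*Proof of Theorem 1.* We prove the lower bound (Step 1), construct the canonical menu (Step 2), and verify its equilibrium (Step 3).

*Step 1.* Write $\sigma=\sigma(q,\lambda)$. By (5), it suffices to show that

$$s_w+s_c\ge2\sigma. \tag{6}$$

By symmetry, let $s_w\le s_c$. We may assume that $\delta:=\sigma-s_w>0$. Lemma 4(ii) gives $h(s_w)\le\lambda$. Hence the second constraint in the definition of $\sigma$ is binding, that is, $F(\sigma)=1/(2q)$.

Put $\omega(s)=s/h(s)$. By Lemma 4(iii) and the concavity of the square root,

$$\omega(s_c)\ \ge\ F(\sigma)-2\sqrt{\sigma-\delta}\ \ge\ \omega(\sigma)+\delta/\sqrt\sigma .$$

For $s\le1$, with $j=(1-s)/(2s)$, we have

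$$0<\omega'(s)=(1+j)e^{-j}/\sqrt s\le1/\sqrt s.$$

For $s\ge1$, $\omega'(s)=1$. So $\omega$ is increasing, and its slope on $[\sigma,\infty)$ is at most $1/\sqrt\sigma$. Therefore $s_c\ge\sigma+\delta$. This proves (6) and part (a).

*Step 2.* Let $q,s\in(0,1]$ satisfy $2qF(s)\ge1$. If $s=1$, then $\mathcal C(q,s)$ is a single option with revenue $6q-1$, and (1) applies. For $s<1$, put

$$w=2qs,\qquad W_0=2w,\qquad W_1=w+we^{(1-s)/(2s)},$$

$$z(W)=1-2s\ln\frac{W-w}{w},\qquad n(W)=2q\sqrt{z(W)}-1 .$$

As $W$ goes from $W_0$ to $W_1$, $z$ decreases from 1 to $s$. Moreover,

$$\xi=-n'=\frac{w}{(W-w)\sqrt z}=z^{-1/2}e^{-(1-z)/(2s)}.$$

This expression increases with $z$ on $[s,1]$, so $n$ is convex. The pairs in Lemma 5 are those of Definition 2, and

$$1/\xi(W_1)=h(s),\qquad R(W_0)=2q(1+2s)-1,\qquad R(W_1)=2qF(s)-1\ge0.$$

*Step 3.* At $p_w=p_c=w$, demand is $q$ and each supplier earns $qw=2q^2s$. Consider a deviation to $t$.

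- If $t<w$, the payoff is at most $t\big(q+(w-t)/2\big)$. This increases on $[0,w]$ because $w\le2q$, so it is at most $qw$.
- If $w\le t\le W_1-w$, then $Q(t+w)=qw/t$, and the payoff equals $qw$.
- If $t>W_1-w$, put $B=t\,\xi(W_1)$. The payoff is $B\max\{2q\sqrt s-B/2,0\}\le2q^2s$.

So $(w,w)$ is an equilibrium. Taking $s=\sigma(q,\lambda)$ and $r=R(W_0)$ proves (b). ∎

*Proof of Theorem 2.* We select an equilibrium (Step 1) and bound its demand (Step 2). We then construct a menu (Step 3) and show that its equilibrium demand is unique (Step 4).

*Step 1.* Let the IoTSP break ties in favor of the largest usage. Where demand is positive, $x(W)$ is then minus the left derivative of $N$. So $Q$ is non-increasing and left-continuous, and it vanishes for large $W$. Hence $W^2Q(W)$ is upper semicontinuous and attains its maximum at some $W$. Evaluating it at $2/(3x_{\min})$, where demand is at least $1/6$, gives

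$$W^2Q(W)\ge\frac{2}{27x_{\min}}. \tag{7}$$

For every $t\ge0$,

$$\frac W2\,t\,Q\Big(t+\frac W2\Big)\le\frac14\Big(t+\frac W2\Big)^2Q\Big(t+\frac W2\Big)\le\frac{W^2}4Q(W).$$

Thus $(W/2,W/2)$ is an equilibrium.

*Step 2.* We have

$$3q\big(1+\kappa(q,\lambda)\big)=\max\Big\{3q\big(1+g^{-1}(\lambda)\big),\ 3q+\frac1{12q}\Big\},$$

which increases on $[1/6,1]$. It therefore suffices to prove (4) when $q$ is the demand in the equilibrium of Step 1.

Let $x$ be the usage in that equilibrium, and put $s=Wx/(4q)$. If $s\ge1$, then (5) gives $1+r\ge6q$, which implies (4). Suppose that $s<1$. For $\tau\in(0,1]$, the choice of $W$ gives $Q(W/\tau)\le\tau^2xq$. Integrating $\Pi'=-Q$, we obtain

$$\Pi(W/\tau)\ge q^2\big(1-4s(1-\tau)\big).$$

Since $\Pi$ vanishes at large prices, $s>1/4$.

Put $k=(4s-1)/3\in(0,1)$ and $\tau=k/s<1$. The last bound becomes $q^2k$, so $\psi(W/\tau)\ge q\sqrt k$. Hence $x_{\min}\sqrt k\le\tau^2x$, that is,

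$$\lambda\ \ge\ x/x_{\min}\ \ge\ s^2/k^{3/2}=g(k).$$

Together with (7), this gives

$$\frac2{27}\le16q^3s^2\,\frac{x_{\min}}x\le16q^3k^{3/2}.$$

So $36q^2k\ge1$, and $k\ge\kappa(q,\lambda)$. Finally, (5) gives $1+r\ge2q(1+2s)=3q(1+k)$. This proves (a).

*Step 3.* If $\lambda=1$, use a single option with revenue $6q-1$ and apply (1). Otherwise $\kappa=\kappa(q,\lambda)<1$. Choose $k\in(\kappa,1)$ with $3q(1+k)-1\le r$. Put $s=(1+3k)/4$ and $W_0=4qs$. For $\gamma\ge2$ close to 2, define

$$c=\frac{4s}{\gamma-1}>1,\qquad \eta=\Big(\frac{W_0}W\Big)^{\gamma-1},\qquad z=1-c+c\eta,\qquad n=2q\sqrt z-1.$$

Let $W_1$ be the price at which $\eta=(c-1)/(c-s)$. There $z=s\eta>0$. On $[W_0,W_1]$,

$$\xi=-n'=\frac{(W_0/W)^\gamma}{\sqrt z},\qquad E:=\frac{W\xi}{2q\sqrt z}=\frac{2s\eta}z.$$

The function $E$ increases from $2s$ to 2. Since $d\ln\xi/d\ln W=E-\gamma\le0$, the function $n$ is convex. Also,

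$$R(W_0)=3q(1+k)-1,\qquad R(W_1)=6q\sqrt{z(W_1)}-1.$$

At $\gamma=2$ we have $z(W_1)=k$. So $R(W_1)>0$ and $1/\xi(W_1)=g(k)<\lambda$. By continuity, we can fix $\gamma>2$ with $R(W_1)>0$ and $1/\xi(W_1)<\lambda$. Lemma 5(a) gives a market and a menu.

*Step 4.* The function $Q$ is continuous. Where it is positive, its one-sided elasticities $-WQ'/Q$ are as follows.

- Below $W_0$, they equal 0 or $W/(2\psi)$, and are at most $2s<2$.
- Between $W_0$ and $W_1$, they equal $\gamma>2$, since $Q=q(W_0/W)^\gamma$.
- Above $W_1$, they equal $W\xi(W_1)/(2\psi)>2$.

If $p_w+p_c<W_0$, a supplier that charges at most half the total gains from a small increase. If $p_w+p_c>W_0$ and demand is positive, a supplier that charges at least half gains from a small decrease. So every equilibrium has total price $W_0$ and demand $q$. An equilibrium exists by Step 1. ∎

*Proof of Corollary 1.* Put $q=1$ in Theorems 1 and 2. For large $\lambda$, $\sigma=F^{-1}(1/2)=0.062465\ldots$ and $\kappa=1/36$. For $\lambda$ near 1, $h(\sigma)=\lambda$. The expansion then follows from $\ln h(1-\epsilon)=\epsilon^2/4+O(\epsilon^3)$. ∎

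*Proof of Remark 1.* In the proof of Theorem 1, take $s<1$ slightly above $\sigma$. In the proof of Theorem 2, take $k$ slightly above $\kappa$. Both constructions then have $R(W_1)>0$ and $1/\xi(W_1)<\lambda$, so Lemma 5(b) applies. ∎

*Proof of Theorem 3.* For the bound, we may assume that $U_I>1$. Then $q=1$ and $U_I+U_w+U_c=R\le r$.

Let $t=p_we^{(U_I-1)/U_w}$. By Lemma 4(i), $\Pi(t)\ge1$, so demand remains 1 after this deviation. Hence $p_wx\ge t\,x_{\min}$, which gives $U_I-1\le U_w\ln\lambda$. Adding the same inequality for the CSP gives

$$2(U_I-1)\le(r-U_I)\ln\lambda.$$

This is the stated bound.

For equality, (1) covers $\lambda=1$. For $\lambda>1$, put $w=(r-1)/(2+\ln\lambda)\ge2$, and apply Lemma 5(a) to

$$n(W)=1+w\ln\frac{\lambda w}{W-w},\qquad 2w\le W\le(1+\lambda)w.$$

The flexibility is $\lambda$, and $R(W_0)=r$. Suppose that one supplier charges $w$. At a price $t\le\lambda w$, the other earns $\min\{t,w\}$. At $t>\lambda w$, it earns $B\max\{1-(B-w)/2,0\}$, where $B=t/\lambda>w$. This is at most $w$ because $w\ge2$. So $(w,w)$ is an equilibrium, and it has $U_I=1+w\ln\lambda$. ∎

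### B. Proofs of Results in Sections IV and V

*Proof of Lemma 2.* Moves are simultaneous, so a supplier's deviation does not change the selected option. The suppliers' first order conditions give $p_wx=p_cy=q$. Hence $p_I=1-3q$.

If $p_I>0$, the IoTSP's first order condition gives $p_I+R=q$. Then $q=(1+R)/4$ and $R<1/3$. If $p_I=0$, then $q=1/3$, and optimality requires $R\ge1/3$. These are the values in (2), and each is non-decreasing in $R\le r$. ∎

*Proof of Lemma 3.* The WSP's first order condition gives $p_wx=q$, so $p_I=1-2q\ge0$. If $q<1/2$, then $p_I>0$, and the IoTSP's first order condition is $p_I+R-p_cy=q$. ∎

### C. Proofs of Results in Section VI

*Proof of Theorem 4.* We construct the menu (Step 1), verify the equilibrium (Step 2), and compare the payoffs (Step 3).

*Step 1.* Take $a'<a^*$. Let $x,y$ and $x',y'$ be the resources used at $a^*$ and $a'$. Put

$$\epsilon=\min\Big\{1-\frac{x'}x,\ 1-\frac{y'}y\Big\}\in(0,1),\qquad s=\frac1{(1+\sqrt\epsilon)^2},\qquad q=\frac{1+r}{2+4s},$$

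$$p_w=\frac{2qs}x,\qquad p_c=\frac{2qs}y,\qquad R'=r-p_w(x-x')-p_c(y-y').$$

As $a'\uparrow a^*$, we have $q\to(1+r)/6<1$ and $R'\to r$, and $p_w$ has a positive limit. By assumption, $r-\bar R(a')=o(x-x')$. So for $a'$ close to $a^*$, we have $q<1$ and $0\le R'\le\bar R(a')$, and the menu $\{(a^*,r),(a',R')\}$ has flexibility at most $\lambda$.

*Step 2.* At these prices both options attain $N=2q-1$. Let the IoTSP select $(a^*,r)$. Each supplier earns $2q^2s$.

If the WSP deviates to $t<p_w$, the IoTSP keeps $a^*$. With $B=tx<2qs$, the WSP earns at most $B(q+qs-B/2)\le2q^2s$.

If $t>p_w$, the IoTSP switches to $a'$ whenever demand is positive. With $B=tx'$, the WSP earns at most

$$\max_B B\Big(q+\frac{p_wx'}2-\frac B2\Big)\le\frac{q^2}2\big(1+s(1-\epsilon)\big)^2=2q^2s.$$

The last equality uses $1+s(1-\epsilon)=2\sqrt s$. The same argument applies to the CSP.

*Step 3.* Since $s<1$, both $q$ and $U_I=q^2$ exceed their values in (1). Since $1/4<s<1$, we have $9s>(1+2s)^2$. Therefore

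$$U_w=U_c=\frac{(1+r)^2s}{2(1+2s)^2}>\frac{(1+r)^2}{18}.\qquad∎$$

*Proof of Theorem 5.* We choose the canonical menu (Step 1), compare the functions $N$ of the two menus (Step 2), and deduce feasibility (Step 3).

*Step 1.* Scale usage so that it equals 1 in the given equilibrium. Put $s=(s_w+s_c)/2$. By (5) and $6q>1+r$, we have $s<1$. By (6), $2qF(s)\ge1$. Lemma 4(ii), applied to the supplier with the lower price, gives $x_{\min}\le1/h(s)$.

So $\mathcal C(q,s)$, with largest usage 1, has non-negative revenues, and its usages lie within the range of the given menu. Define $w,W_0,W_1,z,\xi$ as in Step 2 of the proof of Theorem 1. The total price in the given equilibrium is $W_0$.

*Step 2.* Let $N$ and $N_c$ belong to the given menu and the canonical menu. We claim that $N\ge N_c$ on the real line.

For $W\le W_0$, the selected option gives $N(W)\ge2q-1+W_0-W=N_c(W)$.

For $W\in[W_0,W_1]$, let the supplier with the lower price $u\le w$ raise the total price to $W$. This deviation is not profitable, so the resulting usage and demand satisfy

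$$x(W)\psi(W)\le\frac{qu}{u+W-W_0}\le\frac{qw}{W-w}.$$

Integrating as in Lemma 4(i) gives $\Pi(W)\ge q^2z(W)$. Hence $\psi(W)\ge q\sqrt{z(W)}$ and $N(W)\ge N_c(W)$.

At $W_1$, these bounds also give $x(W_1)\le\xi(W_1)$. The option selected there shows that, for $W>W_1$,

$$N(W)\ge N(W_1)-x(W_1)(W-W_1)\ge N_c(W).$$

*Step 3.* Regard $\bar R$ as a function of usage. Put $\bar N(W)=\max_x\{\bar R(x)-Wx\}$, so that $\bar N\ge N\ge N_c$. Every canonical pair $(\xi,R)$ satisfies

$$R\le\inf_{W\in\mathbb R}\{N_c(W)+W\xi\}\le\inf_{W\in\mathbb R}\{\bar N(W)+W\xi\}=\bar R(\xi).$$

The last equality holds because $\bar R$ is continuous and concave on a compact interval. So the canonical menu is feasible. It has an equilibrium with demand $q$ by Step 3 of the proof of Theorem 1. ∎

### D. Proofs of Results in Section VII

*Proof of Theorem 6.* We prove (a) for the push model (Step 1) and the hybrid model (Step 2). We then prove (b) and (c) (Step 3). We use $V(r)\ge r/3$ and the implication

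$$0\le q\le1,\quad 1+r\ge4q\quad\Longrightarrow\quad q^2\le V(r). \tag{8}$$

For $r\le1/3$, (8) is immediate. For $r>1/3$, we have $V(r)\ge\max\{1/9,(4q-1)/3\}\ge q^2$.

*Step 1.* Suppose that $U_w<U_I$, and take $t=p_w\sqrt e$. Lemma 4(i) gives $\Pi(t)>U_I/2\ge q^2/2$, so $\psi(t)>q/\sqrt2$. The deviation is not profitable, so $x/x_{\min}>\sqrt{e/2}$. This is a contradiction. Thus $U_w\ge U_I$, and likewise $U_c\ge U_I$.

If $U_I\le1$, then $U_I=q^2$ and $s_w,s_c\ge1/2$. Now (5) and (8) give $U_I\le V(r)$. If $U_I>1$, then $q=1$ and $r\ge U_I+U_w+U_c\ge3U_I$. Again $U_I\le V(r)$.

*Step 2a.* Note that $\sqrt{e/2}<7/6$. Let $x,y,R,q$ be the quantities on the path of a hybrid equilibrium, and put $S=1+R$.

Let the CSP deviate to $p_c'=S/(2y)$, and mark the resulting quantities with primes. The requirement of Section V gives $q'>0$. We claim that $q'\ge\min\{1/2,\,5S/32\}$.

Suppose that $q'<1/2$. By Lemma 3, the IoTSP earns $q'^2$, and $p_w'x=q'x/x'\le7q'/6$. It could instead select the original option and obtain demand $5q'/6$ at the price

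$$1-p_w'x-5q'/6\ \ge\ 1-2q'>0.$$

Hence $q'^2\ge(5q'/6)(S/2-2q')$, which gives $q'\ge5S/32$.

After the deviation, the CSP receives $p_c'y'\ge3S/7$ per user. Therefore

$$U_c\ \ge\ \frac{3S}7\min\Big\{\frac12,\frac{5S}{32}\Big\}\ \ge\ \min\Big\{\frac{3S}{14},\frac{S^2}{16}\Big\}. \tag{9}$$

*Step 2b.* If $q<1/2$, Lemma 3 gives $U_I=q^2$ and $U_c=q(S-3q)$. Suppose that $S<4q$. Then $S<2$, so (9) gives $U_c\ge S^2/16$. But $q(S-3q)<S^2/16$ whenever $q>S/4$. Hence $S\ge4q$, and (8) applies.

If $q=1/2$, then $p_I=0$ and $U_I=R/2-U_c$. Since $S^2\ge4R$, (9) gives $U_c\ge R/6$. So $U_I\le R/3\le V(r)$. This proves (a).

*Step 3.* Let $r=1/3$. By Lemma 2, every pull equilibrium has $q\le1/3$ and $U_I\le1/9$. In the push model $U_I\ge q^2$, so it suffices to obtain $q>1/3$.

If $\lambda>h(1/2)=\sqrt{e/2}$, choose $s<1/2$ with $h(s)\le\lambda$ and $F(s)>3/2$. This is possible because $F(1/2)>1.84$. Put $q=(1+r)/(2+4s)\in(1/3,2/3)$. Then $2qF(s)>1$. Steps 2 and 3 of the proof of Theorem 1 give (b).

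If $\lambda>g(1/3)=3\sqrt3/4$, then $\kappa(1/3,\lambda)=\max\{g^{-1}(\lambda),1/4\}<1/3$. So (4) holds strictly for $r=1/3$ and some $q>1/3$. Theorem 2(b) gives (c). ∎
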